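# Product Ranking by a Single Score: Minimax Deterministic Rules and a log log m Law for Monotone Seeded Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating sites compress the ratings of each product into one score and sort by it. Xie and Lui asked how many ratings a reliable evaluation needs and how much cheating it survives, and they analyzed two aggregation rules. We ask what the *best possible* rule achieves.

Suppose that ratings have $m$ levels, one product stochastically dominates another by a margin $\epsilon$, each has $n$ ratings, and each user misbehaves with probability $f$. The better product should get the higher score with probability at least $1-\delta$. For $\epsilon<1/2$ and $\delta<1/4$, no deterministic rule guarantees this if $f\ge \epsilon/(m-1+\epsilon)$. Below that threshold, the best deterministic rule needs $(1+o(1))\ln(1/\delta)/\Delta^2$ ratings as $\epsilon,\delta\to0$, where $\Delta=(1-f)\epsilon/(m-1)-f$. The plain average attains both limits.

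A public random seed, shared by all products and independent of their qualities, reduces the dependence on $m$ doubly exponentially. For $m\ge16$ we give a monotone seeded rule that succeeds when $f+n^{-1/2}\le c\,\delta\epsilon^2/\ln\ln m$. For small $\epsilon,\delta$ and $m\ge(\delta\epsilon^2)^{-2}$, no monotone rule improves this condition by more than a constant factor.

## 1 Introduction

Online stores, travel sites and marketplaces collect ratings from their users and attach a score to each item. The score determines where the item appears in a list. It rests on partial information, since few users rate any given item, and some of them may have been paid to do so.

Xie and Lui [1] gave a probabilistic model of this situation. They bounded the number of ratings needed by the *majority rule* and the *average scoring rule*, with and without misbehavior, and concluded in favor of the majority rule. Each rule, however, was measured against its own ground truth: the mode for one and the mean for the other.

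To search for the best rule, we need a ground truth that does not depend on the rule. Stochastic dominance provides one. If, for every $k$, at least as many users would give one product more than $k$ stars as would give the other, then the first is at least as good however the stars are valued. We therefore ask:

(a) *How many ratings does the best aggregation rule need to order such pairs?*

(b) *How much misbehavior can the best rule withstand?*

The paper makes the following contributions.

- For deterministic rules, we find the exact worst-case misbehavior threshold (for $\epsilon<1/2$, $\delta<1/4$) and the minimum number of ratings with its leading constant (as $\epsilon,\delta\to0$). The average attains both, so medians, trimming and other nonlinear devices cannot improve on it in this sense *(Section 3.1)*.
- We construct a monotone *landmark rule* that uses one public random seed. With honest users and fixed small $\epsilon,\delta$, it needs $O((\log\log m)^2)$ ratings, while every deterministic rule needs $\Omega(m^2)$. It also resists misbehaving users who know the seed *(Section 3.2)*.
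- We prove that the landmark rule is optimal among monotone rules up to a constant factor, jointly in all parameters, when $\epsilon,\delta$ are small and $m\ge(\delta\epsilon^2)^{-2}$. For all large $m$, small $\epsilon$ and $\delta\le c/\ln m$, the better of the average and the landmark rule is optimal among monotone rules up to logarithmic factors *(Section 3.2)*.
- The same method shows that, for small $\delta$, a monotone replicable median needs $\Theta((\log\log m)^2/\delta^2)$ samples. Without monotonicity, the dependence on $m$ is known to be at most $2^{O(\log^* m)}$ *(Section 4)*.

§2 defines the model, §3 states the main results, and §4 treats replicable medians. §5 discusses related work and §6 concludes. All proofs are in the appendix.

## 2 Mathematical Model

Ratings take values in $\{1,\dots,m\}$, where $m\ge2$. We write $\langle k\rangle$ for the point mass at level $k$. The *tails* of a distribution $P$ are
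$$P[k]=P(\{k+1,\dots,m\}),\qquad 1\le k<m .$$
We write $P'\succeq P$ if $P'[k]\ge P[k]$ for all $k$, and we set $\|P'-P\|=\max_k|P'[k]-P[k]|$. We call $P'$ **$\epsilon$-better** than $P$ if $P'\succeq P$ and $\|P'-P\|\ge\epsilon$.

The *profile* of a product is the empirical distribution of its $n$ ratings. We consider two kinds of aggregation rule. Both may depend on all the parameters of the problem.

- **Deterministic rule.** This is any function $S$ from profiles to real scores.
- **Seeded rule.** This is a random such function. It is drawn once, published, and applied to every product.

A rule is **monotone** if, for every seed, raising a rating never lowers the score. Equivalently, $X'\succeq X$ implies $S(X')\ge S(X)$.

### 2.1 Model for rating behavior

A product is described by a distribution $P$ that does not depend on the seed. Its $n$ users draw independent opinions from $P$, as they do in the model of [1] (see Lemma 1 there). Each user independently misbehaves with probability $f<1$. These draws are independent across products and independent of the seed.

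Honest users report their opinions. Misbehaving users report whatever they like, knowing the seed and all opinions. This includes the random and biased misbehavior of [1].

A rule is **$(\epsilon,\delta)$-reliable** at $(n,f)$ if
$$\Pr[S(X')\le S(X)]\le\delta$$
whenever the product with profile $X'$ is $\epsilon$-better than the product with profile $X$, whatever the misbehaving users do. We call the left side the *error*.

**Remark:** The majority rule can fail this test even with unlimited honest ratings. The distribution $(0,0.6,0.4)$ is $0.3$-better than $(0.3,0.3,0.4)$, yet it has the lower mode.

Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Theoretical Analysis

### 3.1 Average scoring rule

Put
$$\Delta=\frac{(1-f)\epsilon}{m-1}-f .$$
Then $\Delta>0$ exactly when $f<\epsilon/(m-1+\epsilon)$. The guarantee for the average is elementary.

**Theorem 1 (Average Scoring Rule).** *If $\Delta>0$, the error of the average is at most $\exp(-n\Delta^2)$.*

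**Proof:** See the appendix. ∎

Table 1 lists the resulting numbers of ratings on a five-star scale.

| $f$ | 0 | 0.01 | 0.02 | 0.04 | $\ge 1/21$ |
|---|---|---|---|---|---|
| sufficient $n$ | 644 | 1032 | 1914 | 25148 | none |

*Table 1: The average scoring rule with $m=5$ and $\epsilon=\delta=0.2$.*

The factor $m-1$ looks like a weakness of averaging, since one extreme rating offsets $m-1$ one-star improvements. The next theorem shows that every deterministic rule has this weakness.

**Theorem 2 (Tightness).** *Let $\epsilon<1/2$. For every deterministic rule, monotone or not, there are an $\epsilon$-better pair and a misbehavior strategy whose error is at least*
$$
\begin{cases}
1/4, & \Delta\le0,\\[3pt]
\exp\Big(-\big(\tfrac{\Delta\sqrt n}{1-2\epsilon}+2\big)^2\Big), & \Delta>0 .
\end{cases}
$$
*For seeded rules the same bounds hold after division by $m-1$.*

**Proof:** See the appendix. ∎

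Thus, for $\Delta>0$ and $\delta<e^{-4}$, the minimum number of ratings $n^*$ over all deterministic rules satisfies
$$
(1-2\epsilon)^2\,\frac{\big(\sqrt{\ln(1/\delta)}-2\big)^2}{\Delta^2}\ \le\ n^*\ \le\ \Big\lceil\frac{\ln(1/\delta)}{\Delta^2}\Big\rceil .
$$
The ratio of the two sides tends to 1 as $\epsilon,\delta\to0$, uniformly in $m$ and $f$.

**Remark:** The factor $m$ is the cost of compressing each product into one number. A test that sees both profiles can choose the product with the larger maximal tail advantage. It is correct whenever each profile is at distance less than $\epsilon/4$ from its distribution. For $f\le\epsilon/8$ it therefore needs only $O(\epsilon^{-2}\ln(2/\delta))$ ratings. But its verdicts can form a cycle, and scores cannot. The proof of Theorem 2 exhibits such a cycle.

With unlimited ratings, the optimal threshold essentially determines the rule.

**Proposition 1.** *Let $S$ be a real function on distributions. Suppose that*
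$$S\big((1-f)P'+f\langle1\rangle\big)>S\big((1-f)P+f\langle m\rangle\big)$$
*for all $\epsilon,f$ with $\Delta>0$ and all $P'$ that are $\epsilon$-better than $P$. If $Q$ and $Q'$ have full support and $Q'$ has the larger mean, then $S(Q')>S(Q)$.*

**Proof:** See the appendix. ∎

### 3.2 Landmark rule

Every rule must fail somewhere on each cycle. A seed lets it fail at a random place, so that any fixed pair is rarely affected.

Our rule is built from a randomized quantile. Fix a target $q\in(0,1)$ and a width $w>0$, and put $H=\lceil\log_2m\rceil$. The seed consists of independent tolerances $\tau_1,\dots,\tau_H$ with
$$\Pr[\tau_h\ge x]=\frac{(H+1)^{1-x/w}-1}{H},\qquad 0\le x\le w .$$

**Algorithm 1** (the landmark $\ell_q(P)$). Set $a=1$ and $b=m$. For $h=1,2,\dots$:

1. If $a=b$, return $a$. Otherwise set $k=\lfloor(a+b)/2\rfloor$.
2. If $|P[k]-q|\le\tau_h$, return $k+\frac12$.
3. If $P[k]>q$, set $a=k+1$. Otherwise set $b=k$.

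**Lemma 1.** *The landmark has the following properties.*

1. *For every seed, $P'\succeq P$ implies $\ell_q(P')\ge\ell_q(P)$.*
2. *For every seed, $P[k]>q+w$ implies $\ell_q(P)\ge k+1$, and $P[k]<q-w$ implies $\ell_q(P)\le k$.*
3. *Fix $P$ and $\eta\ge0$. With probability at least $1-6\eta\ln(H+1)/w$, every $P'$ with $\|P'-P\|\le\eta$ has $\ell_q(P')=\ell_q(P)$.*

**Proof:** See the appendix. ∎

The **landmark rule** is $S(X)=\sum_q\ell_q(X)$, where $w=\epsilon/4$ and $q$ ranges over the multiples of $\epsilon/3$ in $(0,1)$.

**Theorem 3 (Landmark Rule).** *The landmark rule is monotone. It is $(\epsilon,\delta)$-reliable whenever*
$$f+\frac1{\sqrt n}\ \le\ \frac{\delta\epsilon^2}{200\,\ln(\lceil\log_2m\rceil+1)} .$$

**Proof:** See the appendix. ∎

For $m\ge16$, the logarithm in the denominator is at most $2\ln\ln m$. Our main lower bound shows that on fine scales the factors $\delta$, $\epsilon^2$ and $\ln\ln m$ are all necessary, simultaneously.

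**Theorem 4 (Tightness on Fine Scales).** *Let $\epsilon,\delta\le c$ and $m\ge16/(\delta\epsilon^2)$. If a monotone seeded rule is $(\epsilon,\delta)$-reliable at $(n,f)$, then*
$$f+\frac1{\sqrt n}\ \le\ \frac{C\,\delta\epsilon^2}{\ln\ln(\delta\epsilon^2m)} .$$

**Proof:** See the appendix. ∎

**Remark:** Let $\epsilon,\delta\le c$ and $m\ge(\delta\epsilon^2)^{-2}$. Over all monotone seeded rules, the minimum number of honest ratings and the largest tolerable misbehavior probability are then
$$\Theta\!\Big(\frac{(\ln\ln m)^2}{\delta^2\epsilon^4}\Big)\qquad\text{and}\qquad\Theta\!\Big(\frac{\delta\epsilon^2}{\ln\ln m}\Big).$$
The idea of the proof is that monotonicity forces a rule to behave like a search that reads the scale from coarse to fine and must stop without looking ahead.

On intermediate scales, no third rule does much better than these two.

**Theorem 5 (Intermediate Scales).** *Let $m\ge C$, $\epsilon\le c$ and $\delta\le c/\ln m$. If a monotone seeded rule is $(\epsilon,\delta)$-reliable at $(n,f)$, then*
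$$f+\frac1{\sqrt n}\ \le\ C\Big(\frac{\epsilon}{m}+\delta\epsilon^2\Big)\ln m .$$

**Proof:** See the appendix. ∎

**Remark:** Since $\Delta\ge\epsilon/m-2f$, the average is reliable when $f+n^{-1/2}\le\epsilon/(m\max\{2,\sqrt{\ln(1/\delta)}\})$. So, up to logarithmic factors, the average attains the first term and the landmark rule attains the second.

## 4 Replicable Medians

Call $x$ an *approximate median* of $P$ if $P$ gives mass at least $0.4$ to each of $(-\infty,x]$ and $[x,\infty)$. Adapting the definition in [7], call a seeded rule a *$\delta$-replicable median* if the following holds for every $P$. With probability at least $1-\delta$, two independent honest profiles receive the same score, and that score is an approximate median of $P$.

**Theorem 6 (Monotone Replicable Medians).** *For $m\ge16$ and $\delta\le c$, the minimum $n$ for which a monotone $\delta$-replicable median exists is $\Theta((\ln\ln m)^2/\delta^2)$.*

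**Proof:** See the appendix. ∎

## 5 Related Work

The questions studied here come from Xie and Lui [1]. Their tightness theorem concerns the majority rule alone. Garg and Johari [2] optimize binary rating scales for ranking by the mean. Shan, Sun and Wang [3] extend this to several scales and raise the question of better aggregation. Both papers design the scale, whereas we fix it and optimize the rule against arbitrary distributions. Abelson and Tukey [4] chose maximin *linear* scores for ordered categories under a correlation criterion. We know of no earlier minimax bound over all single-score rules for ranking under stochastic dominance.

The proof of Theorem 2 uses two classical ideas. One is the overlap of contamination neighborhoods in robust testing [5]. The other is the fact that in a cycle of independent random variables, some variable beats its predecessor with probability at most $3/4$ [6].

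Using a shared seed to stabilize an output is the subject of replicable learning. Impagliazzo, Lei, Pitassi and Sorrell [7] gave a replicable median whose sample size grows like $2^{O(\log^*m)}$ at constant accuracy. Kalavasis, Karbasi, Velegkas and Zhou [8] gave a simpler quantile estimator with $\log^2m$ dependence. Neither paper requires monotonicity, which Theorem 6 shows is incompatible with the $\log^*$ behavior.

The stopping test in Algorithm 1 is in the spirit of the sparse vector technique [9, 10], and truncated exponential thresholds are familiar from Bartal's random partitions [11]. The closest relative of our Lemma 3 is the logarithmic lower bound of Cohen et al. [12] for private online threshold monitoring. There the algorithm is assumed to be online, and the argument needs a small additive privacy parameter. Here online behavior is derived from monotonicity, and the error may be constant.

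## 6 Conclusion

We studied how well a single score can order products under stochastic dominance. Among deterministic rules, the average has the best worst-case misbehavior threshold and the asymptotically best number of ratings. A shared seed replaces $m$ by $\log\log m$, at a cost in $\epsilon$ and $\delta$. On fine scales this trade is optimal for monotone rules.

The seed helps on fine scales, such as numerical measurements. Our bounds show no gain on five stars. Two cases remain unresolved: intermediate scales are settled only up to logarithmic factors and for $\delta\le c/\ln m$, and seeded rules that are not monotone are constrained only by Theorem 2.

## Appendix

Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. The profile of $n$ independent draws from $P$ can be realized with tails $F_n(P[k])$. We use two standard facts.

- The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\Pr[\sup_t|F_n(t)-t|>x]\le2e^{-2nx^2}$. Hence this supremum has mean at most $\sqrt{\pi/(2n)}$.
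- Donsker's theorem [14] states that $\sqrt n\,(F_n(t)-t)$ converges in distribution, as a process, to a Brownian bridge.

### Proof of Theorem 1

The worst strategy gives rating 1 to the better product and rating $m$ to the other. Rescale the levels to $[0,1]$. The honest means then differ by $\sum_k(P'[k]-P[k])/(m-1)\ge\epsilon/(m-1)$, so the observed means differ by at least $\Delta$.

The difference of the two totals is a sum of $2n$ independent terms, each with range 1, and it has mean at least $n\Delta$. Hoeffding's inequality bounds the error by $\exp(-2(n\Delta)^2/(2n))=\exp(-n\Delta^2)$. ∎

### Proof of Theorem 2

Put $a=(1-f)\epsilon$ and $s=a/(m-1)=f+\Delta$. Let $W$ be a nonnegative measure of mass $1-a-f$, let $B,B'$ be distributions, and let $1\le k<m$. Then
$$
W+a\langle k+1\rangle+fB'\qquad\text{and}\qquad W+a\langle k\rangle+fB \tag{1}
$$
are the observed rating laws of an $\epsilon$-better pair whose misbehaving users draw from $B'$ and $B$.

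**The cycle.** For $1\le k\le m$, define
$$Q_k=\big(\tfrac12-a+(k-1)s\big)\langle1\rangle+a\langle k\rangle+\big(\tfrac12-(k-1)s\big)\langle m\rangle .$$
Then $Q_m=Q_1$. Let $\mu_k$ be the least median of the score of $n$ independent ratings from $Q_k$. Since $\mu_m=\mu_1$, some $k<m$ has $\mu_{k+1}\le\mu_k$.

For this $k$, the events $E=\{S\ge\mu_k\}$ and $E'=\{S\le\mu_{k+1}\}$ have probability at least $1/2$ under $Q_k^n$ and $Q_{k+1}^n$ respectively. The rule errs whenever the worse product lands in $E$ and the better one lands in $E'$. Note that
$$Q_{k+1}=V+a\langle k+1\rangle+s\langle1\rangle,\qquad Q_k=V+a\langle k\rangle+s\langle m\rangle,$$
where $V=(\frac12-a+(k-1)s)\langle1\rangle+(\frac12-ks)\langle m\rangle$ has mass $1-a-s$.

**Case 1: $\Delta\le0$.** Here $s\le f$. Let $W\le V$ be the multiple of $V$ with mass $1-a-f$. Then $(Q_{k+1},Q_k)$ has the form (1), and the error is at least $1/4$.

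**Case 2: $\Delta>0$.** In (1), take $W=V+\frac\Delta2(\langle1\rangle+\langle m\rangle)$, $B'=\langle1\rangle$ and $B=\langle m\rangle$. The observed laws are
$$Z'=Q_{k+1}+\tfrac\Delta2(\langle m\rangle-\langle1\rangle),\qquad Z=Q_k-\tfrac\Delta2(\langle m\rangle-\langle1\rangle).$$
Each of $Q_k,Q_{k+1},Z,Z'$ gives mass at least $p=\frac12-\epsilon$ to each extreme level. Put $D=\Delta/(2p)$. Then $|\ln(Q_k/Z)|\le D$ on the common support, and Taylor's theorem gives
$$\mathrm{KL}(Q_k\|Z)\le\sum_{x\in\{1,m\}}\frac{(Q_k(x)-Z(x))^2}{2p}=pD^2\le \frac{D^2}2 .$$
By Chebyshev's inequality, the log-likelihood ratio of $n$ ratings exceeds $nD^2/2+2D\sqrt n$ with $Q_k^n$-probability at most $1/4$. Hence
$$Z^n(E)\ge\tfrac14\exp(-nD^2/2-2D\sqrt n).$$
The same bound holds for $Z'^{\,n}(E')$. As $1/16>e^{-4}$, their product is at least $\exp(-(D\sqrt n+2)^2)$.

For a seeded rule, note that the instance depends only on $k$. Every seed meets the bound for one of the $m-1$ values of $k$, so some fixed $k$ meets it with probability at least $1/(m-1)$. ∎

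### Proof of Proposition 1

Let $v_k=Q'[k]-Q[k]$, so that $\sigma=\sum_kv_k>0$. For $\kappa$ slightly below $1/(m-1)$, all the numbers $a_k=v_k+\kappa\sigma/(1-(m-1)\kappa)$ are positive. They satisfy $v_k=a_k-\kappa\sum_ja_j$.

Consider the step that moves mass $a_k/N$ from level $k$ to level $k+1$, and mass $\kappa a_k/N$ from level $m$ to level 1. Performing these $m-1$ steps in turn, $N$ times over, leads from $Q$ to $Q'$. For large $N$ the path stays near the segment from $Q$ to $Q'$, so all masses stay bounded away from zero.

Each step then has the form (1) with $a=a_k/N$, $f=\kappa a$, $B'=\langle1\rangle$ and $B=\langle m\rangle$. Since $\kappa<1/(m-1)$, we have $\Delta>0$. So each step strictly increases $S$. ∎

### Proof of Lemma 1

(1) Consider the first test at which the two searches differ. The actions "set $b=k$", "return" and "set $a=k+1$" lead to outputs $\le k$, $=k+\frac12$ and $\ge k+1$ respectively. Since $P'[k]\ge P[k]$, the search for $P'$ takes the later action in this list.

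(2) If $P[k]>q+w$, every test at an index $k'\le k$ sets $a=k'+1$. So the search never returns $k'+\frac12$ for such an index, and $b\ge k+1$ throughout. The other claim is symmetric.

(3) Put $\lambda=\ln(H+1)/w$. We may assume $\lambda\eta\le1$. The function $g(x)=\Pr[\tau_h\ge x]+1/H$ has a $\lambda$-Lipschitz logarithm on $\mathbb R$.

Condition on the search for $P$ up to its $h$-th test, and put $D=|P[k]-q|$. The search returns at this test with probability $p=g(D)-1/H$. Call the test *close* if $|\tau_h-D|\le\eta$. This has probability
$$g(D-\eta)-g(D+\eta)\le2\sinh(\lambda\eta)\,g(D)\le3\lambda\eta\,(p+1/H).$$
The search returns only once and makes at most $H$ tests. So the expected number of close tests is at most $6\lambda\eta$. If no test is close, every $P'$ within $\eta$ of $P$ takes the same actions as $P$. ∎

### Proof of Theorem 3

Monotonicity follows from Lemma 1(1). Let $P'$ be $\epsilon$-better than $P$, with $P'[k]-P[k]\ge\epsilon$. The open interval $(P[k]+w,\,P'[k]-w)$ has length at least $\epsilon/2$, so it contains a target $q$. Parts (1) and (2) of Lemma 1 then give $S(P')>S(P)$ for every seed.

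Let $\eta$ be the fraction of misbehaving users of the product $P$, plus the distance from $P$ to the empirical distribution of its $n$ opinions. Then $\|X-P\|\le\eta$ for every strategy. The variable $\eta$ is independent of the seed and has mean at most $f+\sqrt{\pi/(2n)}$. There are at most $3/\epsilon$ targets, so Lemma 1(3) gives
$$\Pr[S(X)\ne S(P)]\le\frac{72\ln(H+1)}{\epsilon^2}\,\mathbb E\eta\le\frac{100\ln(H+1)}{\epsilon^2}\Big(f+\frac1{\sqrt n}\Big)\le\frac\delta2 .$$
The same bound holds for $X'$ and $P'$. ∎

### Proof of Theorem 4

We need three lemmas. The first removes the sampling and divides the scale into blocks. The second gives the factor $\ln\ln m$ within one block. The third adds up the contributions of the blocks.

There is a constant $c_1>0$ with the following property. For every $n$ and every $Z$ with tails in $[\frac15,\frac45]$, the profile $X$ of $n$ independent draws from $Z$ satisfies
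$$
\Pr[X\succeq Z]\ge c_1,\qquad \Pr\big[X[k]\le\max\{0,Z[k]-n^{-1/2}\}\text{ for all }k\big]\ge c_1 . \tag{2}
$$
For large $n$ this follows from Donsker's theorem, because a Brownian bridge stays above $0$, or below $-1$, throughout $[\frac15,\frac45]$ with positive probability. For each remaining $n$, all the uniform variables fall below $\frac15$, or all fall above $\frac45$, with probability $5^{-n}$.

Put $C_1=c_1^{-2}$ and $\eta=\min\{\frac1{10},\,f+n^{-1/2}\}$. Let $\lfloor Q\rfloor$ denote the profile with tails $\lfloor nQ[k]\rfloor/n$. A *configuration* is a $d$-tuple $x=(x_1,\dots,x_d)$ of distributions on $\{0,\dots,M\}$, called its *blocks*.

**Lemma 2.** *Let a monotone seeded rule be $(\epsilon,\delta)$-reliable at $(n,f)$. Suppose that $d\epsilon\le\frac13$ and $d(M+1)\le m-2$. Then there is a random injective map $T$ from configurations to a totally ordered set, increasing in each block, such that*
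$$\Pr[T(x')\le T(x)]\le C_1\delta$$
*whenever some block $j$ has $x_j=\langle s\rangle$ and $x'_j=\langle s+1\rangle$, and $\|x'_i-x_i\|\le\eta/\epsilon$ for all $i\ne j$.*

**Proof:** Place the blocks on disjoint intervals of levels in $\{2,\dots,m-1\}$, with mass $\epsilon$ each. Split the remaining mass equally between levels 1 and $m$. The resulting distribution $Q$ has tails in $[\frac13,\frac23]$. Define
$$T(x)=\big(S(\lfloor Q\rfloor),\,Q[1],\dots,Q[m-1]\big),$$
ordered lexicographically. This map is injective and increasing.

Let $Q,Q'$ correspond to $x,x'$. Then $Q'[k]+\eta-Q[k]$ is nonnegative for all $k$ and is at least $\epsilon$ for some $k$. Put $g=\min\{f,\eta\}$, so that $\eta-g\le n^{-1/2}$. Define an $\epsilon$-better pair by
$$P'[k]=\frac{Q'[k]+\eta-g}{1-g},\qquad P[k]=\frac{Q[k]-g}{1-g}.$$

Misbehaving users may report honestly, so they can reduce their rate to $g$. At that rate, let them report 1 for $P'$ and $m$ for $P$. The observed laws then have tails $Q'[k]+\eta-g$ and $Q[k]$.

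By (2), with probability at least $c_1^2$ and independently of the seed, $X'\preceq\lfloor Q'\rfloor$ and $X\succeq\lfloor Q\rfloor$. Here we used that the tails of $X'$ are multiples of $1/n$. If also $T(x')\le T(x)$, monotonicity gives $S(X')\le S(X)$. Hence $c_1^2\Pr[T(x')\le T(x)]\le\delta$. ∎

Let $\Pi$ be a monotone real function of distributions on $\{0,\dots,G\}$. Call $z\in\{0,\dots,G-1\}$ a *jump* of $\Pi$ if $\Pi(\langle z\rangle)<\Pi(\langle z+1\rangle)$.

**Lemma 3.** *For every integer $G_0\ge1$ there are positive integers $G\le G_0$ and $R\ge c\ln\ln(16G_0)$, and a random pair $A\succeq B$ of distributions on $\{0,\dots,G\}$ with $\|A-B\|\le1/R$, such that every monotone $\Pi$ satisfies*
$$\Pr[\Pi(A)>\Pi(B)]\ \ge\ \frac{\#\{\text{jumps of }\Pi\}}{G}-\frac14 .$$

**Proof:** Given $R$, put $h=20^{2R+2}$, $b=100h$ and $G=b^h$. Then $\ln\ln G=O(R)$. Take the largest $R\ge1$ with $G\le G_0$. If there is none, then $G_0$ is bounded and we use $R=G=1$, $A=\langle1\rangle$, $B=\langle0\rangle$.

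**Construction.** Choose $z$ uniformly from $\{0,\dots,G-1\}$. For $0\le t\le h$, let $I_t=[l_t,r_t)$ be the interval of length $b^{h-t}$ that contains $z$ and whose endpoints are multiples of that length. Given $I_t$, the interval $I_{t+1}$ is uniform among its $b$ *children*. Put $r_t=r_h$ for $t>h$.

Independently, choose times $0=t_0<t_1<\dots<t_{2R}$. The gaps $t_i-t_{i-1}$ are independent and geometric on $\{1,2,\dots\}$, with success probabilities $p_i=20^{\,i-2R-1}$. Markov's inequality gives $\Pr[t_{2R}\ge h]\le1/100$. Define
$$A=\frac1R\sum_{\substack{1\le i\le 2R\\ i\text{ odd}}}\langle r_{t_i}\rangle,\qquad B=\frac1R\sum_{\substack{1\le i\le 2R\\ i\text{ even}}}\langle r_{t_i}\rangle .$$
Since $r_t$ is nonincreasing, the atoms interlace. So $A\succeq B$ and $\|A-B\|\le1/R$.

Put $\pi_t=\Pi(\langle r_t\rangle)$ and $\rho_A=\min\{0\le t<h:\Pi(A)\ge\pi_t\}$, with $\min\emptyset=\infty$. Define $\rho_B$ likewise.

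**Step 1: if $z$ is a jump, then $\pi_t$ usually decreases strictly.** Suppose that $z$ is a jump and $\pi_{t+1}=\pi_t$. Then $I_{t+1}$ is the last child of $I_t$ that contains a jump. Given $I_t$, this has probability at most $1/b$. So it happens for some $t<h$ with probability at most $h/b=1/100$.

**Step 2: $\rho_A$ and $\rho_B$ usually equal stopping times.** For $t<h$, form $A_t^-$ and $A_t^+$ from $A$ by moving all atoms with $t_i>t$ to $l_{t+1}$ and to $r_{t+1}$ respectively. Then $A_t^-\preceq A\preceq A_t^+$. Put
$$\sigma_A=\min\{0\le t<h:\Pi(A_t^+)\ge\pi_t\}.$$
The event $\{\sigma_A=t\}$ depends only on $z$ and on the odd-indexed times that are at most $t$.

Fix the times and $I_t$. As $I_{t+1}$ runs through the children from left to right, $A_t^-$ increases, and $A_t^+$ for one child equals $A_t^-$ for the next. So at most one child has $\Pi(A_t^-)<\pi_t\le\Pi(A_t^+)$. For every other child, $\Pi(A)\ge\pi_t$ holds exactly when $\Pi(A_t^+)\ge\pi_t$. Thus $\Pr[\sigma_A\ne\rho_A]\le h/b=1/100$.

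The same construction gives $\sigma_B$, which depends on the even-indexed times instead.

**Step 3: a stopping time rarely falls just after a time that it cannot see.** Fix an even $i$ with $0<i<2R$, and condition on $z,t_1,\dots,t_{i-1}$. Let $t^*$ be the value that $\sigma_A$ would take if all later times were infinite. It is determined by the conditioning. If either $\sigma_A$ or $t^*$ is less than $t_{i+1}$, the two are equal.

If $u=t^*-t_{i-1}$ is finite and nonnegative, then
$$
\begin{aligned}
\Pr[t_i\le t^*<t_{i+1}]&=\sum_{j=1}^up_i(1-p_i)^{j-1}(1-p_{i+1})^{u-j}\\
&\le\frac{p_i(1-p_i)^u}{p_{i+1}-p_i}=\frac1{19}\Pr[t_{i-1}\le t^*<t_i].
\end{aligned}
$$
For other values of $u$ the left side is zero. Hence, unconditionally,
$$\Pr[t_i\le\sigma_A<t_{i+1}]\le\tfrac1{19}\Pr[t_{i-1}\le\sigma_A<t_i].$$
Summing over $i$, the time $\sigma_A$ lies in $[t_i,t_{i+1})$ for some even $0<i<2R$ with probability at most $1/19$. The same holds for $\sigma_B$ and odd $i$.

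**Conclusion.** The exceptional events above have total probability at most $4/100+2/19<1/4$. Suppose that $z$ is a jump and none of them occurs. Then $\pi_0>\dots>\pi_h$. Since $\langle r_{t_{2R-1}}\rangle\preceq A\preceq\langle r_{t_1}\rangle$, we get $t_1\le\rho_A\le t_{2R-1}$.

If $\Pi(A)=\Pi(B)$, then $\sigma_A=\rho_A=\rho_B=\sigma_B$. This common value lies in $[t_i,t_{i+1})$ for some $0<i<2R$, which Step 3 excludes for either parity of $i$. So $\Pi(A)>\Pi(B)$. ∎

Let $\mathcal B$ be a subset of the grid $\{0,\dots,L\}^d$. Call a point *deep* if every grid point within $\ell_\infty$-distance 1 of it belongs to $\mathcal B$. The *$i$-line* through $u$ consists of the points that agree with $u$ outside coordinate $i$.

**Lemma 4.** *For a uniform grid point $u$,*
$$\sum_{i=1}^d\Pr[\text{the $i$-line through $u$ contains a deep point}]\le(d+L+1)\Pr[u\in\mathcal B].$$

**Proof:** Let $U_0$ be the complement of $\mathcal B$. Let $U_i$ consist of $U_{i-1}$ and its grid neighbors in direction $i$. The deep points are exactly those outside $U_d$.

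An $i$-line that meets $U_0$ and contains a deep point must contain a point of $U_i\setminus U_{i-1}$. These differences are disjoint subsets of $\mathcal B$. So there are at most $|\mathcal B|$ such lines over all directions, and they contribute at most $(L+1)\Pr[u\in\mathcal B]$. Lines that miss $U_0$ contribute at most $\Pr[u\in\mathcal B]$ for each $i$. ∎

We can now prove Theorem 4. Set
$$d=\Big\lfloor\frac1{3\epsilon}\Big\rfloor,\qquad L=\Big\lfloor\frac d{100C_1\delta}\Big\rfloor,\qquad G_0=\big\lfloor\sqrt{\delta\epsilon^2m}\big\rfloor .$$
For small $\epsilon$ and $\delta$ we have $2\le d<L$. Take $G$ and $R$ from Lemma 3, and put $K=8LG$ and $M=GK$. Then $d(M+1)\le16dLG^2\le16m/900\le m-2$, so Lemma 2 supplies $T$.

It suffices to prove that $\eta<4\epsilon/(RL)$. This bound is below $1/10$ for small $\epsilon$, and it is $O(\delta\epsilon^2/\ln\ln(\delta\epsilon^2m))$. Suppose instead that $\eta\ge4\epsilon/(RL)$.

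**A random configuration.** Each block $i$ independently draws:

- a uniform $s_i\in\{0,\dots,M-1\}$;
- a uniform $u_i\in\{0,\dots,L\}$;
- a pair $(A_i,B_i)$ from Lemma 3, with all positions multiplied by $K$;
- a fair coin, which makes it a *clock* with state $\langle s_i\rangle$ or a *mixture* with state $B_i+\frac{u_i}L(A_i-B_i)$.

Choose a uniform ordered pair $(i,j)$ of distinct blocks. Let $\mathcal E$ be the event that $i$ is a mixture and $j$ is a clock. On $\mathcal E$, let $T_{ij}(x,s)$ be the value of $T$ when block $i$ is set to $x$ and block $j$ to $\langle s\rangle$. Put $x_v=B_i+\frac vL(A_i-B_i)$.

**Step A: a clock tick usually outweighs each step from $B_i$ to $A_i$.** Suppose that $j$ is a clock. Let $u^\pm$ be $u\pm(2,\dots,2)$, truncated to the grid. Let $\mathcal B$ be the set of $u$ for which $T$ at $(u^-,s_j+1)$ is at most $T$ at $(u^+,s_j)$. In these two configurations the other blocks differ by at most $4/(RL)\le\eta/\epsilon$. Lemma 2 therefore gives $\Pr[u\in\mathcal B]\le C_1\delta$.

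If a grid point is not deep, it is within distance 1 of some $u\notin\mathcal B$. Both it and its successor in direction $i$ then lie between $u^-$ and $u^+$. So if the $i$-line contains no deep point, monotonicity gives
$$
T_{ij}(x_{v+1},s_j)<T_{ij}(x_v,s_j+1)\qquad\text{for all }0\le v<L. \tag{3}
$$
Apply Lemma 4 and average over $i\ne j$. Conditioning further on $i$ being a mixture costs a factor of 2. Given $\mathcal E$, therefore, (3) fails with probability at most
$$2C_1\delta\,\frac{d+L+1}{d-1}\le\frac{8C_1\delta L}d\le\frac8{100}.$$

**Step B: block $i$ outweighs block $j$ half of the time.** From now on, condition on $\mathcal E$. Put $y=\lfloor s_j/K\rfloor$, which is uniform on $\{0,\dots,G-1\}$. Call $z\in\{0,\dots,G-1\}$ *dominant* if
$$\theta_z:=T_{ij}\big(\langle zK\rangle,(y+1)K\big)<T_{ij}\big(\langle(z+1)K\rangle,yK\big).$$
Exchanging $(i,z)$ with $(j,y)$ exchanges the two sides. The remaining blocks have the same law in both cases, and $T$ is injective. So the expected fraction of dominant $z$ is exactly $1/2$.

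For $yK\le s\le(y+1)K$, define
$$\Pi(x,s)=\#\{\text{dominant }z:\ \theta_z<T_{ij}(x,s)\}.$$
This function is monotone in both arguments, takes values in $\{0,\dots,G\}$, and does not depend on $(A_i,B_i)$. A dominant $z$ is counted at $x=\langle(z+1)K\rangle$ but not at $x=\langle zK\rangle$. So, after rescaling by $K$, it is a jump of $\Pi(\cdot,s_j)$. Lemma 3 gives
$$
\Pr[\Pi(A_i,s_j)>\Pi(B_i,s_j)]\ge\tfrac12-\tfrac14=\tfrac14 . \tag{4}
$$

**Step C: the contradiction.** For each $v$, the function $\Pi(x_v,\cdot)$ increases at no more than $G$ of the $K$ values that $s_j$ can take given $y$. Hence, except with probability $LG/K=1/8$, we have $\Pi(x_v,s_j+1)=\Pi(x_v,s_j)$ for all $v<L$.

When (3) also holds, we obtain $\Pi(x_{v+1},s_j)\le\Pi(x_v,s_j)$ for all $v<L$. This yields $\Pi(A_i,s_j)\le\Pi(B_i,s_j)$. The probability in (4) is thus at most $\frac18+\frac8{100}<\frac14$, a contradiction. ∎

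### Proof of Theorem 5

Put $\delta'=\max\{\delta,8/m\}$ and
$$M=\Big\lceil\frac1{\delta'}\Big\rceil,\qquad d=\min\Big\{\Big\lfloor\frac1{3\epsilon}\Big\rfloor,\Big\lfloor\frac{m-2}{M+1}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac{c_0d}{\delta'\ln m}\Big\rfloor ,$$
where $c_0$ is a small constant fixed below. With suitable constants in the hypotheses, we have $2\le d<L\le m$ and $d=\Theta(\min\{1/\epsilon,\delta'm\})$. Hence $4\epsilon/L$ is below $1/10$ and is $O((\epsilon/m+\delta\epsilon^2)\ln m)$. It suffices to rule out $\eta\ge4\epsilon/L$, so assume this inequality.

Take $T$ from Lemma 2 and a uniform ordered pair $(i,j)$ of distinct blocks. Let $T(u,s)$ be the value of $T$ when block $j$ is $\langle s\rangle$ and each other block $k$ is $(1-\frac{u_k}L)\langle0\rangle+\frac{u_k}L\langle M\rangle$. Replace these values by their ranks. The ranks lie on a scale of $N=(L+1)^d(M+1)$ levels, and $\ln\ln N=O(\ln m)$.

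Let $\nu_u$ be the uniform distribution on $\{T(u,s):0\le s\le M\}$. Using a fresh seed, let $\theta(u)$ be the landmark of $\nu_u$ on this scale, with $q=\frac12$ and $w=\frac14$. By Lemma 1(2),
$$
T(u,0)\le\theta(u)\le T(u,M). \tag{5}
$$

Define $u^\pm$ as before. Let $\beta$ be the number of $s<M$ with $T(u^-,s+1)\le T(u^+,s)$. Lemma 2 gives $\mathbb E\beta\le C_1\delta M$. Matching $s$ with $s+1$ shows that
$$\|\nu_{u^+}-\nu_{u^-}\|\le\frac{\beta+1}{M+1},$$
and the right side has mean at most $2C_1\delta'$. Every grid point $v$ within distance 2 of $u$ has $\nu_{u^-}\preceq\nu_v\preceq\nu_{u^+}$.

Let $\mathcal B$ be the set of $u$ such that $\theta$ is not constant within distance 2 of $u$. Lemma 1(3) gives $\Pr[u\in\mathcal B]=O(\delta'\ln m)$. On a line with no deep point, $\theta$ is constant. By Lemma 4, $\theta$ is therefore constant on the $i$-line through a uniform $u$, except with probability
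$$O\big((L/d)\,\delta'\ln m\big)=O(c_0).$$
Choose $c_0$ to make this less than $1/2$.

When $\theta$ is constant on the line, apply (5) at its two ends. It shows that setting blocks $(i,j)$ to $(\langle M\rangle,\langle0\rangle)$ gives a value of $T$ no larger than setting them to $(\langle0\rangle,\langle M\rangle)$. So this event has probability greater than $1/2$. By injectivity and the symmetry between $i$ and $j$, its probability is exactly $1/2$, a contradiction. ∎

### Proof of Theorem 6

**Upper bound.** Use $\ell_{1/2}$ with $w=0.1$. By Lemma 1, this rule is monotone and $\ell_{1/2}(P)$ is always an approximate median of $P$. Each profile receives that value except with probability $60\ln(H+1)\sqrt{\pi/(2n)}$. So $n=O((\ln\ln m)^2/\delta^2)$ suffices.

**Lower bound.** For a distribution $x$ on the levels $2,\dots,m-1$, put
$$Q_x=\tfrac13\big(\langle1\rangle+x+\langle m\rangle\big),\qquad \Pi(x)=S(\lfloor Q_x\rfloor).$$
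Let $x\succeq x'$ and $\|x-x'\|\le n^{-1/2}$. By (2), two independent profiles from $Q_x$ satisfy
$$X'\preceq\lfloor Q_{x'}\rfloor\preceq\lfloor Q_x\rfloor\preceq X$$
with probability at least $c_1^2$, independently of the seed. So, except with probability $C_1\delta$, we have $\Pi(x')=\Pi(x)$, and this value is an approximate median of $Q_x$.

The only approximate median of $Q_{\langle z\rangle}$ is $z$. Each $z$ is therefore a jump with probability at least $1-2C_1\delta$. Apply Lemma 3 with $G_0=m-3$, shifting positions by 2. For small $\delta$ it gives $\Pr[\Pi(A)>\Pi(B)]\ge1/2$, with $R=\Omega(\ln\ln m)$.

Linear interpolation joins $B$ to $A$ in $\lceil\sqrt n/R\rceil$ increasing steps, each of size at most $n^{-1/2}$. Hence $\lceil\sqrt n/R\rceil\,C_1\delta\ge1/2$, and $n=\Omega((\ln\ln m)^2/\delta^2)$. ∎
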